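# Resilient Speed Limits from a Maximal Density Profile: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short, self-contained proof of the theorem of Yazıcıoğlu, Roozbehani, and Dahleh on speed limits in locally routed transportation networks. The theorem assumes that routing is congestion aware at a density profile satisfying a cut condition, and that the network starts at or below this profile. We raise the profile as far as the cut condition allows, and post on each link the speed that traffic has at the resulting density. Under these constant limits, each such initial state has a trajectory that delivers the external inflow up to a bounded backlog. Hence the system is transferring whenever its trajectories are unique. Uniqueness is tacit in the original argument, and an example shows that it cannot simply be dropped. Trajectories are classical for continuous routing and are taken in Krasovskii's sense otherwise. The proof uses no max-flow min-cut theorem, no invariance theorem, and no characterization of failing systems.

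## I. INTRODUCTION

Infrastructure networks must keep functioning although their users see only a small part of them. On a road network, choices that are sensible at each junction can overload a distant link and set off a cascade of failures (e.g., [1]). Suitable back-propagation of congestion prevents such losses (e.g., [2]). When it is absent, an operator can sometimes prevent them by withholding capacity [3].

This paper concerns the dynamical version of the last idea, due to Yazıcıoğlu, Roozbehani, and Dahleh [4] (see also the journal article [5]; our comparisons refer to [4]). Their main result, [4, Theorem 5.2], considers routing that is congestion aware at a density profile satisfying a cut condition. It states that some speed limits then achieve full throughput from all initial densities below that profile.

The proof in [4] first invokes the max-flow min-cut theorem [6] to show that a polytope of capacity allocations is nonempty. It converts an allocation into speed limits and a second density profile, and infers from boundary signs that the box below this profile is invariant. It concludes through a separate lemma, proved by contradiction, on how non-transferring systems fail.

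Our argument differs in three ways.

- We work with a single object, a *maximal* profile satisfying the cut condition. Maximality alone forces the inequality needed at each node, so the flow theorem, the polytope, and the conversion of capacities into densities all disappear.
- We read the throughput directly from conservation of mass, so the failure lemma disappears.
- We stay in the box by clipping the vector field. The only result imported is the existence of solutions for bounded vector fields.

Several ingredients are borrowed. The node inequalities appear in [3], [4]. The invariant box, the form of the constant speed limits, and the mass balance appear in [4]. Taking an extremal object subject to cut constraints and merging its tight sets is a classical technique in combinatorial optimization (e.g., [7], [8]). Clipping is standard in the method of lower and upper solutions (e.g., [9]). Our contribution is the shorter route to the theorem obtained by applying the extremal technique to the density profile itself.

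Sections II and III fix the notation and recall the model. Section IV states the hypotheses and illustrates the construction. Section V contains the proof, and Section VI closes the paper.

## II. PRELIMINARIES

### A. Notation

Vector inequalities are entrywise, and $[x,y]=\{z \mid x\le z\le y\}$. For a vector $x$ and a set $A$ of its indices, $x_A$ is the corresponding subvector and $x(A)=\sum_{a\in A}x_a$.

### B. Graph basics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multi-graph. The links entering and exiting a node $v$ form the sets $\mathcal E_v^-$ and $\mathcal E_v^+$. A link $(v,w)$ *leaves* $\mathcal U\subseteq\mathcal V$ if $v\in\mathcal U$ and $w\notin\mathcal U$. The set of such links is $\mathcal E_{\mathcal U}^+$.

### C. Differential equations

By Peano's theorem, if $H:\mathbb R^n\to\mathbb R^n$ is bounded and continuous, then $\dot x=H(x)$ has a solution on $[0,\infty)$ from every initial point.

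For discontinuous $H$, a *Krasovskii solution* is a locally absolutely continuous curve with $\dot x\in K_H(x)$ almost everywhere. Here $K_H(x)$ is the intersection, over $\delta>0$, of the closed convex hulls of the values of $H$ within distance $\delta$ of $x$. Every bounded $H:\mathbb R^n\to\mathbb R^n$ has such a solution on $[0,\infty)$ from every initial point [10, §7], [11]. We use this only for discontinuous routing.

## III. SYSTEM MODEL

We recall the model of [4].

**Definition** (*Flow Network*): The origins $\mathcal V_O$ are the nodes without incoming links, and the destinations $\mathcal V_D$ are those without outgoing links. In a flow network, every node has a path to a destination.

Link $e$ has a density $\rho_e\in[0,\bar\rho_e]$ and a speed limit $u_e\in[0,\bar u_e]$. It carries the flow

$$f_e(\rho_e,u_e)=\rho_e\min(\bar s_e(\rho_e),u_e), \tag{1}$$

where the safe speed $\bar s_e$ is nonincreasing and vanishes at the finite jam density $\bar\rho_e$.

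**Assumption 1** The function $f_e(\cdot,\bar u_e)$ is continuous. It increases strictly up to some $\rho_e^c\in(0,\bar\rho_e)$ and decreases strictly thereafter.

Call a node $v\notin\mathcal V_D$ *blocked* if all its outgoing links are at jam density. Destinations are never blocked.

**Definition** (*Local Routing Policy*): A policy $\mathcal R$ assigns a flow $\mathcal R_e^v(\rho_{\mathcal E_v^+},\mu_v)\ge0$ to each $e\in\mathcal E_v^+$, given the inflow $\mu_v\geq 0$ to $v\notin\mathcal V_D$. It satisfies

$$\sum_{e\in\mathcal E_v^+}\mathcal R_e^v=\mu_v\ \text{ if $v$ is not blocked},\qquad \mathcal R_e^v=0\ \text{ if }\rho_e=\bar\rho_e. \tag{2}$$

We call $\mathcal R$ *continuous* if each $\mathcal R^v$ is continuous wherever $v$ is not blocked.

**Definition** (*Locally Routed Flow*): Let $\lambda\ge\mathbf 0$ be the external inflow, with $\lambda_v=0$ outside $\mathcal V_O$, and let $\mu_v=\lambda_v+\sum_{e\in\mathcal E_v^-}f_e(\rho_e,u_e)$. The system $(\mathcal G,f,\mathcal R,\lambda)$ is $\dot\rho=F(\rho)$, where for $e=(v,w)$,

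$$F_e=\begin{cases}\mathcal R_e^v-f_e, & \text{if $w$ is not blocked},\\ \mathcal R_e^v, & \text{otherwise}.\end{cases} \tag{3}$$

No notion of solution is specified in [4]. A *trajectory* will mean a classical solution of (3) if $\mathcal R$ is continuous, and a Krasovskii solution otherwise. Thus no routing policy is excluded.

**Definition** (*Transferring System*): The system is transferring if

$$\liminf_{t\to\infty}\frac1t\int_0^t\mu(\mathcal V_D)\,d\tau=\lambda(\mathcal V).$$

This definition, like the invariance step in [4], presupposes that the initial state determines the trajectory. We return to this point in Section V-A.

## IV. MOTIVATION

The maximum sustainable inflow of link $e$ is

$$\phi_e(\rho_e)=f_e\big(\max(\rho_e,\rho_e^c),\bar u_e\big).$$

It is continuous, nonincreasing, constant on $[0,\rho_e^c]$, and zero at $\bar\rho_e$. The theorem of [4] has the following two hypotheses.

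**Definition** (*Congestion Awareness*): The policy $\mathcal R$ is congestion aware at $\rho^*$ if, for every link $e=(v,w)$,

$$\rho_e\ge\rho_e^*\ \text{ and }\ \mu_v\le\sum_{j\in\mathcal E_v^+}\phi_j(\rho_j)\quad\Longrightarrow\quad\mathcal R_e^v\le\phi_e(\rho_e). \tag{4}$$

**Definition** (*Compatible Profile*): A profile $\rho\in[\mathbf 0,\bar\rho]$ is compatible if it satisfies the cut condition

$$\sum_{e\in\mathcal E_{\mathcal U}^+}\phi_e(\rho_e)-\lambda(\mathcal U)\ge0,\qquad\forall\,\mathcal U\subseteq\mathcal V\setminus\mathcal V_D. \tag{5}$$

It is *maximal* if, in addition, no entry can be increased to give another compatible profile.

Raising $\rho^*$ preserves (4) and enlarges the set $[\mathbf 0,\rho^*]$ of initial states. Only (5) can be lost. It is therefore natural to raise $\rho^*$ until it is maximal.

### A. Motivating Example

Take links $(1,2)$, $(2,3)$, $(1,3)$ with parameters $k=(4,3,4)$. Let $\bar s_e(\rho_e)=2-\rho_e/k_e$ and $\bar u_e=2$, so that link $e$ has capacity $k_e$, attained at $\rho_e^c=k_e$. Let $\lambda_1=7$, and route in proportion to $\phi$, which is congestion aware at every profile.

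Start from the empty network with $u=\bar u$. Both links out of node 1 receive $3.5$, so $(2,3)$ is eventually overloaded and jams. The throughput is then at most $4$.

Now raise the compatible profile $\rho^c=(4,3,4)$. Condition (5) holds with equality for $\{1,2\}$, which fixes the last two entries. The first can rise to $6$, where $\phi_{(1,2)}=3$ and equality holds for $\{1\}$. Traffic at the maximal profile $(6,3,4)$ has speeds $(1/2,1,1)$. The next section shows that posting these speeds prevents the failure.

## V. MAIN RESULTS

We first show that, at a maximal profile, every node can sustain all that it may receive. The theorem then follows from the signs of (3) and conservation of mass.

**Lemma 5.1** *Let $r$ be a maximal profile, and put $c_e=\phi_e(r_e)$. Then $r\ge\rho^c$ and*

$$\lambda_v+c(\mathcal E_v^-)\le c(\mathcal E_v^+),\qquad\forall v\notin\mathcal V_D. \tag{6}$$

*Proof:* Since $\phi_e$ is constant on $[0,\rho_e^c]$, maximality gives $r\ge\rho^c$.

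For $\mathcal U\subseteq\mathcal V\setminus\mathcal V_D$, let $\sigma(\mathcal U)=c(\mathcal E_{\mathcal U}^+)-\lambda(\mathcal U)\ge0$, and call $\mathcal U$ *tight* if $\sigma(\mathcal U)=0$. Every link with $c_e>0$ leaves a tight set, since otherwise $r_e<\bar\rho_e$ could be raised slightly.

A union of tight sets $A,B$ is tight. Indeed, each link leaves at least as many of $A,B$ as of $A\cup B,A\cap B$, so

$$\sigma(A\cup B)+\sigma(A\cap B)\le\sigma(A)+\sigma(B)=0.$$

Fix $v\notin\mathcal V_D$, and let $\mathcal U$ be the union of all tight sets that omit $v$ (the empty set is one). A link into $v$ with $c_e>0$ leaves one of these sets, and hence leaves $\mathcal U$. Adding $v$ to $\mathcal U$ removes all such links from the cut and adds only links of $\mathcal E_v^+$. As $\mathcal U$ is tight,

$$0\le\sigma(\mathcal U\cup\{v\})\le c(\mathcal E_v^+)-c(\mathcal E_v^-)-\lambda_v. \qquad ∎$$

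**Theorem 5.2** *Let $(\mathcal G,f,\mathcal R,\lambda)$ be a locally routed flow with $\mathcal R$ congestion aware at a compatible profile $\rho^*$. There are constant speed limits $u\in[\mathbf 0,\bar u]$ under which every $\rho(0)\in[\mathbf 0,\rho^*]$ has a trajectory satisfying*

$$\left|\,t\,\lambda(\mathcal V)-\int_0^t\mu(\mathcal V_D)\,d\tau\right|\le\bar\rho(\mathcal E),\qquad\forall t\ge0. \tag{7}$$

*In particular, when trajectories are unique, the system is transferring for every $\rho(0)\in[\mathbf 0,\rho^*]$.*

*Proof:* The compatible profiles above $\rho^*$ form a nonempty compact set. Choose one, $r$, with the largest sum of entries. It is maximal. Set

$$u_e=\min(\bar s_e(r_e),\bar u_e).$$

Since $r\ge\rho^c$, we have $c_e=\phi_e(r_e)=u_er_e$.

Let $\rho$ lie in the box $\mathcal B=[\mathbf 0,r]$. As $\bar s_e$ and $\phi_e$ are nonincreasing, $f_e=u_e\rho_e\le c_e\le\phi_e(\rho_e)$. Hence (6) gives

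$$\mu_v\le\sum_{e\in\mathcal E_v^+}\phi_e(\rho_e),\qquad\forall v\notin\mathcal V_D. \tag{8}$$

In particular, a blocked node receives no flow, so the exceptions for blocked nodes in (2) and (3) have no effect. Thus, on $\mathcal B$,

$$F_e=\mathcal R_e^v-u_e\rho_e,\qquad\sum_{e\in\mathcal E}F_e=\lambda(\mathcal V)-\mu(\mathcal V_D). \tag{9}$$

If $\rho_e=0$, then $F_e\ge0$. If $\rho_e=r_e$, then (4) and (8) give $\mathcal R_e^v\le\phi_e(r_e)=u_er_e$, so $F_e\le0$.

Let $\pi:\mathbb R^{\mathcal E}\to\mathcal B$ clip each coordinate to $[0,r_e]$. The field $H=F\circ\pi$ is bounded, because $0\le\mathcal R_e^v\le\mu_v$. If $\mathcal R$ is continuous, then so is $H$: the same inequality gives continuity where $v$ is blocked, since $\mu_v=0$ there.

Take a solution of $\dot\rho=H(\rho)$ from $\rho(0)\in\mathcal B$. Each coordinate is nonincreasing while above $r_e$ and nondecreasing while below $0$. The solution therefore stays in $\mathcal B$, where $H=F$, and so is a trajectory of (3). Integrating the second identity in (9) gives

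$$t\,\lambda(\mathcal V)-\int_0^t\mu(\mathcal V_D)\,d\tau=\sum_{e\in\mathcal E}\big(\rho_e(t)-\rho_e(0)\big),$$

which implies (7). Dividing by $t$ gives the last assertion.

If $\mathcal R$ is discontinuous, take a Krasovskii solution of $\dot\rho=H(\rho)$ instead. The sign conditions pass to $K_H$ because they hold on open half-spaces. The identity for the sum in (9) passes to $K_H$ because its right side, composed with $\pi$, is continuous. Finally, $K_H\subseteq K_F$ on $\mathcal B$, because $\pi$ fixes $\mathcal B$ and does not increase distances. The preceding paragraph therefore applies. ∎

The last assertion of the theorem is [4, Theorem 5.2]. The proof covers cyclic networks, several origins and destinations, equality in (5), and initially congested or jammed links.

### A. Uniqueness of Trajectories

This subsection is not needed for the proof. It explains the role of uniqueness in the last assertion.

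Uniqueness is automatic for Lipschitz data. Suppose that each $f_e(\cdot,\bar u_e)$ is Lipschitz and each $\mathcal R^v$ is locally Lipschitz where $v$ is not blocked. Then $f_e(\rho_e,u_e)=\min(f_e(\rho_e,\bar u_e),u_e\rho_e)$ is Lipschitz in $\rho_e$. Consider a node $v\notin\mathcal V_D$.

- If $c(\mathcal E_v^+)>0$, then $v$ is not blocked at any state near $\mathcal B$.
- If $c(\mathcal E_v^+)=0$, then (6) gives $\lambda_v=0$ and $u_e=0$ on $\mathcal E_v^-$. So $v$ receives and routes nothing in any state.

Hence $F$ is locally Lipschitz near $\mathcal B$, and the trajectory constructed above is the only one.

Without uniqueness, no proof can cover *all* trajectories. Take a single link from an origin to a destination, with $\lambda=\bar u=\rho^*=1$ and $\bar\rho=2$. Let $\bar s(\rho)=2-\rho$ on $[0,1]$ and $\bar s(\rho)=(1-\sqrt{\rho-1})/\rho$ on $[1,2]$. Assumption 1, (4), and (5) all hold.

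For $u=1$, the dynamics on $[1,2)$ are $\dot\rho=\sqrt{\rho-1}$. From $\rho(0)=1$, the solution $\rho\equiv1$ transfers the inflow, whereas $\rho=1+t^2/4$ jams at $t=2$. Lowering the speed limit only increases $\dot\rho$. So $1+t^2/4$ is a lower solution for every measurable $u(t)$, and some solution always jams.

## VI. CONCLUSIONS

We reproved the speed limit theorem of [4] from one extremal choice. Given congestion awareness at a compatible profile, raise that profile until it is maximal and post the speeds that traffic has there. From any initial state below the profile, some trajectory then delivers the inflow up to a bounded backlog, and the system is transferring when trajectories are unique.

These speed limits are conservative, and they close every link with $c_e=0$. They settle the existence question but do not replace the design method of [4, Section V-A], which seeks to keep speeds high. Choosing among maximal profiles to reduce delay is a natural next problem.
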